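# SSD CONSISTENCY OF LAW INVARIANT RISK MEASURES: CONDITIONS ON SPACES AND ON DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A mean-risk criterion should never prefer an outcome that is inferior under second degree stochastic dominance (SSD). Ogryczak and Opolska-Rutkowska derived this property from coherency for lotteries with rational probabilities. We study how far their theorem extends to real valued law invariant criteria on an atomless probability space, with no continuity assumed. On an outcome space that is stable under averaging, or is a symmetric Banach space, all coherent criteria are SSD consistent if and only if the mean is the only normalized monotone law invariant linear functional. In that case all monotone concave criteria are consistent, also for vector outcomes, and strong consistency is equivalent to strict concavity on identically distributed pairs. This covers every Orlicz space. Further, an integrable outcome $Y$ is never ranked above an outcome dominating it, by any such criterion on any outcome space, if and only if the ratio of the conditional value-at-risk of $1+|Y|$ to its value-at-risk is bounded over all levels.

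**keywords:** stochastic dominance, mean-risk, coherent risk measures, singular functionals.

## 1. Introduction

Uncertain outcomes are often ranked by a single number, such as the mean reduced by a measure of risk. A risk-averse decision maker can rely on the ranking only if it respects SSD. For all its maximizers to be SSD efficient, it should also respect strict dominance. Ogryczak and Opolska-Rutkowska [18, Th. 5] obtained the first property from the conditions of coherency, and the second from two further strictness conditions, for lotteries with rational probabilities. They observed that a closure argument carries the first property to more general distributions, but not the second. General versions of that argument need a semicontinuity property of the criterion. This property is automatic on $L^k$, but it can fail already on Orlicz spaces.

In this paper we work with real valued law invariant criteria on an atomless probability space, and we assume no continuity. Theorem 10 concerns outcome spaces that are stable under averaging or are symmetric Banach spaces. Among these, it identifies exactly the spaces on which the theorem of [18] is valid: those on which the mean is the only normalized monotone law invariant linear functional. On such spaces the result holds for vector outcomes, and without homogeneity or translation equivariance. Moreover, one of the two strictness conditions of [18] is necessary and sufficient for strong consistency, so the other is redundant. Theorem 14 admits arbitrary outcome spaces. It identifies exactly the distributions that no monotone concave criterion can rank above a dominating one.

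## 2. Stochastic dominance and safety measures

Throughout, $(\Omega,\mathcal F,\mathbf P)$ is atomless. We write $X\sim Y$, and call $X$ a *copy* of $Y$, when their distributions agree. Every joint distribution of finitely many real random variables can be realized on $\Omega$, so we freely construct variables elsewhere and transfer them to $\Omega$. The letter $U$ denotes a variable uniform on $(0,1)$, and $\xi$ a fair random sign independent of the other variables under consideration. Vectors in $\mathbf R^d$ are compared coordinatewise, $|x|=\max_k|x^{(k)}|$, and $\mathbf e=(1,\dots,1)$.

For integrable random vectors, $X\succeq_{SSD}Y$ means that $\mathbf E u(X)\ge \mathbf E u(Y)$ for all nondecreasing concave $u:\mathbf R^d\to\mathbf R$. We write $X\succ_{SSD}Y$ if, in addition, $Y\succeq_{SSD}X$ fails. For $d=1$ this is the pointwise comparison of the absolute Lorenz curves $F_{-2}(X,p)$, that is, of the integrated quantile functions [19].

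An *outcome space* is a linear space $\mathcal L\subset L^1$ that contains all lotteries (finitely valued variables) and all copies of its own elements. It need not carry a topology. The proof in [18] also uses the availability of copies, and on probability spaces with atoms consistency can fail [2].

A function $S:\mathcal L^d\to\mathbf R$ is an *admissible criterion* if it is concave, nondecreasing in the a.s. order, and law invariant, that is, equal on copies. It is *SSD consistent* if

$$X\succeq_{SSD}Y\ \Rightarrow\ S(X)\ge S(Y),\tag{1}$$

and *strongly* so if, moreover, $X\succ_{SSD}Y$ implies $S(X)>S(Y)$. It is *strictly concave on copies* if

$$Y'\sim Y'',\quad \mathbf P[Y'\ne Y'']>0\quad\Rightarrow\quad S\big((Y'+Y'')/2\big)>S(Y').\tag{2}$$

Strict convexity on copies is defined by the opposite inequality.

We call $\varrho:\mathcal L\to[0,\infty)$ an *admissible risk measure* if it satisfies the hypotheses of [18, Th. 5]. Thus it is law invariant, convex, positively homogeneous, translation invariant, and *expectation bounded*: $\varrho(X)\le\mu(X)$ for $X\ge0$, where $\mu(X)=\mathbf EX$. It is *strictly* expectation bounded if this inequality is strict for nonconstant $X\ge 0$. For $X\ge Y$ we have $\varrho(X)\le\varrho(Y)+\mu(X-Y)$. Hence the *safety measure* $\mu-\varrho$ is an admissible criterion, and its negative is coherent in the sense of [1]. The measure $\varrho$ is (strongly) *SSD $\alpha$-safety consistent* if $\mu-\alpha\varrho$ is (strongly) SSD consistent.

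The theorem of [18] gives 1-safety consistency of admissible measures on lotteries with rational probabilities. It gives strong consistency when $\varrho$ is both strictly convex on copies and strictly expectation bounded. Results for larger domains are summarized in Table 1. Bounded vector outcomes are treated in [10]. Under a continuity condition, concavity can be weakened to diversification on exchangeable pairs [11].

Table 1. Earlier consistency results for admissible risk measures

| Outcomes | Continuity assumed | Consistency |
|---|---|---|
| Lotteries, rational probabilities | none | (1), and sufficient conditions for the strong form [18] |
| $L^\infty$ | none, it is automatic | (1) [8, 12] |
| $L^k$, $1\le k<\infty$ | none, it is automatic | (1) [2, 20] |
| General spaces | weak lower semicontinuity | (1) [3] |

The closest work on risk measures is that of Chen, Gao, Leung and Li. In [7] they characterize the symmetric Banach spaces on which the Fatou property is automatic at outcomes whose loss tails vanish in norm, and they show that it can fail at all other outcomes. In [6] they study when law invariant linear functionals are multiples of the mean.

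There is also closely related work on orbits of scalar functions under majorization, beginning with Ryff [21]. Braverman and Mekler [5], Sukochev and Zanin [24], and Kalton, Sukochev and Zanin [15] gave dilation conditions under which such an orbit is the norm closed convex hull of its extreme points. Sukochev and Zanin [25] connected these conditions with singular functionals. For scalar outcomes in fully symmetric Banach spaces, our sufficient condition for (1) is a close relative of those theorems. The argument below does not need a norm on a stable space, and it applies to random vectors.

## 3. SSD consistency conditions for spaces

We need some notation for tails; see [4] for the standard facts. For integrable $V\ge0$ put

$$V^*(t)=\inf\{r\ge0:\mathbf P[V>r]\le t\},\qquad \Psi_V(t)=\int_0^tV^*(s)\,ds=\max_{\mathbf P[A]\le t}\mathbf E[V1_A].$$

One has $V=V^*(U)$ for a suitable $U$. Hence, if $V^*\le W^*$, some copy of $W$ is a.s. at least $V$. The formula with the maximum gives

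$$\Psi_{V_1+\dots+V_m}(t)\le\sum_{i=1}^m\Psi_{V_i}(t)\le\Psi_{V_1+\dots+V_m}(mt).\tag{3}$$

For nonnegative variables we write $V\ll W$ if $\Psi_V\le\Psi_W$, or equivalently $-V\succeq_{SSD}-W$. For instance, $\mathbf E[W|\mathcal G]\ll W$.

Let $T_nV$ denote any copy of $V^*(U/n)/n$. Thus $nT_nV$ is the upper $1/n$-tail of $V$, and

$$\Psi_{T_nV}(t)=\Psi_V(t/n),\qquad 0\le t\le 1.\tag{4}$$

If $M\ge0$ and $\mathbf P[M>r]\le n\mathbf P[V>r]$ for all $r\ge 0$, then $M^*\le n(T_nV)^*$. If $U_i$ is the fractional part of $U+i/n$, then

$$\sum_{i=1}^nV^*(U_i)1_{\{U_i<1/n\}}\sim nT_nV.\tag{5}$$

With an outcome space we associate the convex cone

$$\mathcal K=\{V\ge0:\ V\le W\text{ for some }W\in\mathcal L\}.$$

If $W\in\mathcal K$, then $\mathcal K$ contains every $V\ge 0$ with $V^*\le W^*$, and by (5) it contains $T_nW$. A *gauge* is a subadditive, positively homogeneous function $p:\mathcal K\to[0,\infty)$ such that $V^*\le W^*$ implies $p(V)\le p(W)$.

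We call $\mathcal L$ *stable* (under averaging) if $Y\in\mathcal L$ and $V\ll|Y|$ imply $V\in\mathcal K$. The space of all lotteries is stable, and so are the spaces $L^k$, their intersection over finite $k$, and all Orlicz and Marcinkiewicz spaces. We call $\mathcal L$ a *symmetric Banach space* if it has a complete norm such that $Y\in\mathcal L$ and $|X|^*\le|Y|^*$ imply $X\in\mathcal L$ and $\|X\|\le\|Y\|$.

We use two known theorems. The first is due to Strassen [23]; see also [17].

**THEOREM 1** *For integrable random vectors, $X\succeq_{SSD}Y$ if and only if there are $X'\sim X$ and $Y'\sim Y$ with $\mathbf E[Y'|X']\le X'$.*

The second is due to Kalton and Sukochev [14]. We quote it in the form of [25, Th. 9].

**THEOREM 2** *Let $f,g\ge0$ be nonincreasing and integrable on $(0,1)$. Suppose that, for some positive integer $N$, $\int_{Na}^bf\le\int_a^bg$ whenever $0\le Na\le b\le1$. Then for each $\eta\in(0,1)$ the function $(1-\eta)f$ is a finite convex combination of functions $z$ with $|z|^*\le g$.*

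In this situation $p(f(U))\le p(g(U))$ for every gauge $p$, provided that $g(U)\in\mathcal K$.

The proof in [18] reaches a dominating lottery by finitely many averagings of copies. We use a single average of $n$ copies and estimate the remainder. The construction rests on the vertex count familiar from the Shapley–Folkman lemma [22].

**LEMMA 3** *Let $\nu_1,\dots,\nu_m$ be finitely supported distributions on $\{y\in\mathbf R^d:|y|\le r\}$. There are random vectors $Z_i$ with distributions $\nu_i$ such that $|\sum_i(Z_i-\mathbf EZ_i)|\le2dr$ a.s.*

**Proof.** Consider the $m$-tuples $(\pi_i)$ of probability vectors on the union of the supports whose means have the same sum as the means of the $\nu_i$. They form a polytope defined by nonnegativity and $m+d$ linear equations. A vertex has at most $m+d$ positive entries, so at most $d$ of its components $\pi_i$ are not point masses. Write $(\nu_i)$ as a convex combination of vertices. Draw a vertex with these weights, and then draw each $Z_i$ from its component $\pi_i$. The sum in question equals $\sum_i(Z_i-\operatorname{mean}\pi_i)$. This sum has at most $d$ nonzero terms, each of norm at most $2r$. □

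**THEOREM 4** *Let $X\succeq_{SSD}Y$ be integrable random vectors in $\mathbf R^d$, and let $n\ge2$. There are $X'\sim X$, copies $Y_1,\dots,Y_n$ of $Y$, and $R_n\ge0$ such that*

$$X'\ge\frac1n\sum_{i=1}^nY_i-R_n\mathbf e,\qquad R_n\ll(2d+2)\,T_n(1+|Y|).\tag{6}$$

**Proof.** By Theorem 1 we may assume $\mathbf E[Y|X]\le X$. Obtain $\hat Y$ by rounding each coordinate of $Y$ towards zero to a multiple of $1/n$. Partition $\mathbf R^d$ into cubes $Q$ of side $1/n$, and fix a cell $G=\{X\in Q\}$ of positive probability. Then

$$\mathbf E[\hat Y|G]\le\mathbf E[X|G]+\mathbf e/n\le x+2\mathbf e/n\qquad\text{for all }x\in Q.\tag{7}$$

Split $G$ into equally probable events $G_1,\dots,G_n$ so that, for some number $r\ge 0$, we have $|\hat Y|\ge r$ on $G_n$ and $|\hat Y|\le r$ on the others. Let $\nu_i$ be the distribution of $\hat Y$ given $G_i$. For $i<n$ it is finitely supported. Take $Z_1,\dots,Z_{n-1}$ from Lemma 3, take any $Z_n$ with distribution $\nu_n$, and put $M=|Z_n|$. Denote the mean of $M$ by $m_G$. Since $r\le M$,

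$$\Big|\sum_{i=1}^nZ_i-n\mathbf E[\hat Y|G]\Big|\le(2d+1)M+m_G.\tag{8}$$

Permute $Z_1,\dots,Z_n$ by an independent uniform random permutation. Each resulting vector $\hat Y_i$ has the distribution of $\hat Y$ given $G$. Draw $Y_i$ from the distribution of $Y$ given $G$ and $\hat Y=\hat Y_i$. Draw $X'$ from the distribution of $X$ given $G$.

Now choose the cell $G$ itself at random, with probabilities $\mathbf P[G]$. Then $X'\sim X$, $Y_i\sim Y$, $|Y_i-\hat Y_i|\le1/n$, and $m_G$ is a conditional expectation of $M$. By (7) and (8), the first part of (6) holds with

$$R_n=\big(3+(2d+1)M+m_G\big)/n .$$

Since $M\le\max_i|Y_i|$, we have $M^*\le n(T_n|Y|)^*$. By (3) and (4),

$$\Psi_{R_n}(t)\le 3t/n+(2d+2)\Psi_{|Y|}(t/n)\le(2d+2)\Psi_{1+|Y|}(t/n).\qquad\square$$

The criterion itself provides a way to measure the remainder. For an admissible $S$ put

$$\mathcal B=\{W\in\mathcal L:S(-W\mathbf e)\ge S(0)-1\},\qquad p_S(V)=\inf\{s>0:V\le sW\text{ for some }W\in\mathcal B\}.$$

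The set $\mathcal B$ is convex, contains $0$, and is closed under taking copies. It is absorbing, because a finite concave function is continuous on every line. Therefore $p_S$ is a gauge.

**LEMMA 5** *Let $S$ be an admissible criterion and let $X\succeq_{SSD}Y$ in $\mathcal L^d$. If the remainders in (6) belong to $\mathcal K$ and $\inf_np_S(R_n)=0$, then $S(X)\ge S(Y)$.*

**Proof.** Given $\lambda\in(0,1)$, choose $n$ and $W\in\mathcal B$ with $R_n\le\lambda W$. Monotonicity, concavity and law invariance give

$$S(X)\ge S\Big(\frac1n\sum_iY_i-\lambda W\mathbf e\Big)\ge(1-\lambda)\,S\Big(\frac{Y}{1-\lambda}\Big)+\lambda\big(S(0)-1\big).$$

Let $\lambda\to0$ and use continuity on the line through $0$ and $Y$. □

A passage to the limit loses strict inequalities. To keep them, we first make one exact strict improvement of $Y$ and apply the weak inequality afterwards.

**LEMMA 6** *Let $S$ be an admissible criterion on $\mathcal L^d$.*

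*(a) If $S$ is strongly SSD consistent, then it satisfies (2).*

*(b) Let $S$ satisfy (2), and let $X\succ_{SSD}Y$ in $\mathcal L^d$. Suppose that $S(X)\ge S(Z)$ whenever $Z$ is the average of two copies of $Y$ and $X\succeq_{SSD}Z$. Then $S(X)>S(Y)$.*

**Proof.** (a) The average of two distinct copies dominates each of them. The dominance is strict, as is seen from the increasing, strictly concave, Lipschitz function $u(x)=\sum_k\big(x^{(k)}-\sqrt{1+(x^{(k)})^2}\big)$.

(b) By Theorem 1, after replacing $X$ with a copy, there are copies $Y',Y''$ of $Y$ that are conditionally independent and identically distributed given $X$, with $\mathbf E[Y'|X]\le X$. Their average $Z$ satisfies $\mathbf E[Z|X]\le X$, so $X\succeq_{SSD}Z$. If $\mathbf P[Y'\ne Y'']>0$, then $S(X)\ge S(Z)>S(Y)$.

Otherwise the conditional distributions are point masses, and so $Y'\le X$. Since $X$ is not a copy of $Y$, there are $\delta>0$ and a coordinate unit vector $v$ for which $A=\{Y'+\delta v\le X\}$ has positive probability. The vectors $Z_\pm=Y'+\delta1_{A\cap\{\xi=\pm1\}}v$ belong to $\mathcal L^d$, are distinct copies of each other, and lie between $Y'$ and $X$. Hence

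$$S(X)\ge S\big((Z_++Z_-)/2\big)>S(Z_+)\ge S(Y).\qquad\square$$

We now describe the obstruction to consistency. A *singular functional* is a law invariant linear functional $\tau$ on $\mathcal L$ such that $\tau(1)=0$ and $\tau(V)\ge0$ for $V\ge0$. It vanishes on bounded variables.

The mean is the only nondecreasing law invariant linear functional $\varphi$ with $\varphi(1)=1$ exactly when every singular functional is zero. Indeed, $\mu+\tau$ is such a functional for every singular $\tau$. Conversely, $\varphi(1_A)$ is an additive nondecreasing function of $\mathbf P[A]$, so $\varphi=\mu$ on lotteries. Approximating $V\ge0$ from below by lotteries gives $\varphi(V)\ge\mu(V)$, so $\varphi-\mu$ is singular (compare [6, Cor. 2.7]).

The next lemma adapts to arbitrary gauges the Hahn–Banach method used for norms in [25]. A related telescoping estimate appears in [6, Sect. 4].

**LEMMA 7** *Suppose that $|Z|\in\mathcal K$ for all $Z\in\mathcal L$, and that every singular functional on $\mathcal L$ is zero. Then $\liminf_{n\to\infty}p(T_nH)=0$ for every gauge $p$ and every $H\in\mathcal K$.*

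**Proof.** Enlarging $H$, we may assume $H\in\mathcal L$. Let $\mathcal N$ be the span of the constants and of the differences $A-B$ with $A\sim B$ in $\mathcal L$. The function

$$q(Z)=\inf_{D\in\mathcal N}p\big((Z+D)^+\big)$$

is finite and sublinear on $\mathcal L$. It vanishes on $\mathcal N$ and on nonpositive variables. The Hahn–Banach theorem gives a linear $\tau\le q$ with $\tau(H)=q(H)$. Such a $\tau$ is singular, and therefore $q(H)=0$.

Fix $\varepsilon>0$ and choose $D\in\mathcal N$ such that $V=(H+D)^+$ has $p(V)<\varepsilon$. Splitting the terms of $D$ into positive and negative parts, we obtain a constant $c\ge0$ and pairs $A_i\sim B_i$ in $\mathcal K$ with

$$L:=H+\sum_{i=1}^kA_i\ \le\ V+c+\sum_{i=1}^kB_i=:L'.$$

Put $m=k+2$ and $\Theta=\sum_i\Psi_{A_i}=\sum_i\Psi_{B_i}$. For $0\le a\le b\le1/m$ we have $\Psi_L(mb)-\Psi_L(ma)\le\Psi_{L'}(mb)-\Psi_{L'}(ma)$. Estimating each of the four terms by (3) yields

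$$\Psi_H(b)-\Psi_H(ma)\le\Psi_V(mb)-\Psi_V(a)+[\Theta(mb)-\Theta(b)]+[\Theta(ma)-\Theta(a)]+cmb.\tag{9}$$

Let $n=m^J$ and $0\le n^2\alpha\le\beta\le1$. Add the inequalities (9) for $a=m^{j-1}\alpha$, $b=m^{-j}\beta$, $j=1,\dots,J$.

Each left side is at least $\Psi_H(\beta/n)-\Psi_H(n\alpha)$, and each increment of $\Psi_V$ is at most $\Psi_V(\beta)-\Psi_V(\alpha)$. The brackets telescope to $\Theta(\beta)-\Theta(\beta/n)+\Theta(n\alpha)-\Theta(\alpha)$, which is at most $\Theta(\beta)-\Theta(\alpha)$. The last terms sum to at most $2c\beta\le4c(\beta-\alpha)$. Dividing by $J$ and using (4), we get

$$\int_{n^2\alpha}^{\beta}(T_nH)^*\le\int_\alpha^\beta\Big(V^*+\frac1J\Big(4c+\sum_iA_i^*\Big)\Big).$$

By Theorem 2, $p(T_nH)\le\varepsilon+\big(4c\,p(1)+\sum_ip(A_i)\big)/J$. Let $J\to\infty$, and recall that $\varepsilon$ was arbitrary. □

The following lemma, in the spirit of [5], reduces the Banach case to the stable one.

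**LEMMA 8** *A symmetric Banach space on which every singular functional is zero is stable.*

**Proof.** Let $V\ll H$, where $0\le H\in\mathcal L$. By Theorem 1 we may assume that $V\le\mathbf E[H|V]$, and that $U$ is independent of $V$. Let $h(v,\cdot)$ be the nonincreasing rearrangement of the conditional distribution of $H$ given $V=v$. The norm is a gauge, so Lemma 7 gives integers $1=n_0<n_1<\dots$ with $\sum_j\|T_{n_j}H\|<\infty$.

Fix $j$, put $N=n_{j+1}$, and let $U_i$ be the fractional part of $U+i/N$. Define

$$W_j=\frac1{n_jN}\sum_{i=1}^Nh(V,U_i/n_j).$$

Since $\mathbf P[h(V,U_i/n_j)>r]\le n_j\mathbf P[H>r]$, we have $W_j\in\mathcal L$ and $\|W_j\|\le\|T_{n_j}H\|$. One of the $U_i$ falls in each interval $[(l-1)/N,l/N)$, and $h(V,\cdot)$ is nonincreasing. Hence

$$W_j\ge\int_{1/(n_jN)}^{1/n_j}h(V,s)\,ds\ge\int_{1/n_{j+1}}^{1/n_j}h(V,s)\,ds .$$

The series $\sum_jW_j$ converges in norm, and its sum dominates the partial sums. The sum is therefore at least $\int_0^1h(V,s)\,ds=\mathbf E[H|V]\ge V$. □

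For the converse we turn a singular functional into an inconsistent risk measure.

**LEMMA 9** *Let $\tau$ be a singular functional on an outcome space $\mathcal L$, and let $Y\in\mathcal L$. Let $X_l\in\mathcal L$ be conditional expectations of $Y$ such that $X_l\to Y$ in $L^1$ and $\sup_l\tau(X_l)<\tau(Y)$. Then there is an admissible risk measure $\varrho$, strictly convex on copies and strictly expectation bounded, with $\varrho(X_l)>\varrho(Y)$ for all large $l$.*

**Proof.** Let $\Gamma(Z)=\frac12\mathbf E|Z-\tilde Z|$ be Gini's mean difference, where $\tilde Z$ is an independent copy of $Z$. It is sublinear, translation invariant and $L^1$-continuous, and (see [19])

$$\mu(Z)-\Gamma(Z)=\mathbf E\min\{Z,\tilde Z\}=2\int_0^1F_{-2}(Z,p)\,dp .$$

Thus $\Gamma$ is strictly expectation bounded and strongly SSD 1-safety consistent. By Lemma 6(a) it is strictly convex on copies.

The hypotheses exclude a constant $Y$, so $\Gamma(Y)>0$. Multiplying $\tau$ by a positive number, we may assume $\tau(Y)<\Gamma(Y)$. Put

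$$\varrho=\tfrac12\Gamma+\tfrac12(\Gamma-\tau)^+ .$$

This function is nonnegative, sublinear, law invariant, translation invariant, and strictly convex on copies. For $Z\ge0$ we have $\varrho(Z)\le\Gamma(Z)$, so $\varrho$ is admissible and strictly expectation bounded. Finally,

$$\liminf_l\varrho(X_l)\ge\Gamma(Y)-\tfrac12\sup_l\tau(X_l)>\Gamma(Y)-\tfrac12\tau(Y)=\varrho(Y).\qquad\square$$

We can now state the main result.

**THEOREM 10** *Let the outcome space $\mathcal L$ be stable or a symmetric Banach space. The following conditions are equivalent.*

*(i) The mean is the only nondecreasing law invariant linear functional $\varphi$ on $\mathcal L$ with $\varphi(1)=1$.*

*(ii) Every admissible risk measure on $\mathcal L$ is SSD 1-safety consistent.*

*(iii) For every $d\ge1$, every admissible criterion on $\mathcal L^d$ is SSD consistent, and it is strongly SSD consistent if and only if it is strictly concave on copies.*

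*For a symmetric Banach space they are also equivalent to*

*(iv) $\inf_n\|T_nH\|=0$ for every nonnegative $H\in\mathcal L$.*

*On any outcome space where (i) fails, some admissible risk measure is strictly convex on copies and strictly expectation bounded, yet is not SSD $\alpha$-safety consistent for any $\alpha>0$.*

**Proof.** Suppose that (i) fails. Take a singular $\tau$ and $Y\in\mathcal L$ with $\tau(Y)>0$. Let $X_l$ be conditional expectations of $Y$ on finite partitions, converging to $Y$ in $L^1$. They are lotteries, so $\tau(X_l)=0$ and Lemma 9 applies. Since $X_l\succeq_{SSD}Y$ and the means are equal, the inequality $\varrho(X_l)>\varrho(Y)$ excludes $\alpha$-safety consistency for every $\alpha>0$. This proves the last assertion and (ii)⇒(i). The implication (iii)⇒(ii) is immediate.

Assume (i). By Lemma 8, $\mathcal L$ is stable in either case. For an admissible criterion $S$ define

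$$\bar p(V)=\sup\{p_S(V'):V'\ll V\},\qquad V\in\mathcal K .$$

This supremum is finite. Otherwise there would be $V_j\ll V$ with $p_S(V_j)\ge4^j$. The variable $\sum_{j\ge1}2^{-j}V_j\ll V$ would belong to $\mathcal K$ and have gauge at least $2^j$ for every $j$, which is impossible.

Next, let $V'\ll V_1+V_2$. Theorem 1 couples $V'$ with the sum so that $V'\le\mathbf E[V_1+V_2|V']$. Extend this coupling by the conditional distribution of $(V_1,V_2)$ given the sum. Then

$$p_S(V')\le p_S(\mathbf E[V_1|V'])+p_S(\mathbf E[V_2|V'])\le\bar p(V_1)+\bar p(V_2).$$

Hence $\bar p$ is subadditive, and the other properties of a gauge are evident.

Let $X\succeq_{SSD}Y$ in $\mathcal L^d$. Then $H=1+|Y|\le 1+\sum_k|Y^{(k)}|$ belongs to $\mathcal K$. By stability the remainders in (6) belong to $\mathcal K$, and

$$p_S(R_n)\le(2d+2)\,\bar p(T_nH).$$

Lemmas 7 and 5 give $S(X)\ge S(Y)$. Lemma 6 completes the proof of (iii).

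Finally, let $\mathcal L$ be a symmetric Banach space. The equivalence of (i) and (iv) is essentially contained in [25]. Here (i)⇒(iv) follows from Lemma 7. Conversely, a singular $\tau$ is positive on a Banach lattice, hence bounded. Each term of (5) differs from a copy of $V$ by a bounded variable, so $\tau(T_nV)=\tau(V)$ for $0\le V\in\mathcal L$. Thus (iv) forces $\tau=0$. □

**COROLLARY 11** *Let $\mathcal L$ be the space of all lotteries, $L^k$ with $1\le k\le\infty$, $\bigcap_{k<\infty}L^k$, or any Orlicz space. Then condition (iii) of Theorem 10 holds. In particular, every admissible risk measure on $\mathcal L$ is SSD 1-safety consistent, and it is strongly so if and only if it is strictly convex on copies.*

**Proof.** Singular functionals vanish on spaces of bounded variables. On $\bigcap_{k<\infty}L^k$, for $H\ge 0$ and $r>0$, the inequality $H\le r+H^2/r$ gives $\tau(H)\le\tau(H^2)/r$. Hence $\tau(H)=0$.

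Consider an Orlicz space with a finite Young function $\Phi$ and the Luxemburg norm, which includes $L^k$ for finite $k$. We check (iv) as in [15, Prop. 4.8]. Choose $\eta>0$ with $\mathbf E\Phi(\eta H)<\infty$. For any $\varepsilon>0$ and $n\ge1/(\varepsilon\eta)$, convexity gives

$$\mathbf E\Phi(T_nH/\varepsilon)=n\int_0^{1/n}\Phi\Big(\frac{H^*}{n\varepsilon}\Big)\le\frac1{\varepsilon\eta}\int_0^{1/n}\Phi(\eta H^*)\to0 .$$

Thus $\|T_nH\|\le\varepsilon$ for large $n$. □

Orlicz spaces whose Young function fails the $\Delta_2$ condition carry admissible risk measures without the Fatou property [7, Ex. 2.1]. Such measures are outside the scope of Table 1, and Corollary 11 covers all of them.

## 4. SSD consistency conditions for distributions

We now drop all restrictions on the outcome space and ask which distributions can take the place of the lotteries in [18]. For an integrable random vector $Y$ put $H=1+|Y|$, $h=H^*$ and $\Psi=\Psi_H$. We call $Y$ *regular* if there is $K\ge1$ with

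$$\Psi(t)\le K\,t\,h(t),\qquad 0<t<1.\tag{10}$$

Thus the upper conditional value-at-risk $\Psi(t)/t$ is at most a fixed multiple of the value-at-risk $h(t)$. This notion of regularity comes from the theory of symmetric spaces; see Mekler [16]. All bounded outcomes are regular. By Karamata's theorem, so are normal and lognormal variables, and Student and Pareto variables with finite mean.

Condition (10) says that $(\log\Psi)'(t)\ge1/(Kt)$ a.e. Integration gives

$$\frac tN\,h(t/N)\le\Psi(t/N)\le N^{-1/K}\Psi(t)\le KN^{-1/K}\,t\,h(t),\qquad N\ge1.\tag{11}$$

An outcome space need not contain a majorant of $|Y|$. For regular $Y$ we can build one from copies of the coordinates.

**LEMMA 12** *If $\mathcal L$ is an outcome space and $Y\in\mathcal L^d$ is regular, then $H\in\mathcal K$.*

**Proof.** Let $q_k$ be the quantile function of $Y^{(k)}$, and define the nonincreasing function

$$g(t)=1+\sum_k\big(q_k(1-t/2)-q_k(t/2)\big),\qquad 0<t<1 .$$

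The variable $\operatorname{sign}(U-\frac12)+\sum_k(q_k(U)-q_k(1-U))$ belongs to $\mathcal L$ and is a copy of $\xi g(U)$. Hence $\xi g(U)\in\mathcal L$.

Put $b=1+\max_k|q_k(1/2)|$. Since $|q_k(u)|\le|q_k(1/2)|+|q_k(u)-q_k(1-u)|$, we have $\mathbf P[H>r]\le d\,\mathbf P[bg(U)>r]$. Also, $q_k(1-t/2)$ and $-q_k(t/2)$ are both at most $|Y|^*(t/3)$. Therefore

$$h(t)\le b\,g(t/d),\qquad g(t)\le2d\,h(t/3).\tag{12}$$

For $t<1/d$, inequalities (11) and (12) give

$$g(t/n)\le2d\,h\big(t/(3n)\big)\le 2dK(3nd)^{1-1/K}h(dt)\le2dKb\,(3nd)^{1-1/K}g(t).$$

We can thus fix $n>d$ such that $g(t/n)\le(n-1)g(t)$ for all $t<1/n$.

Let $f=g1_{(0,1/n)}$. Then $\xi f(U)\in\mathcal L$, since it is the average of $\xi g(U)$ and the copy obtained by reversing the sign on $\{U\ge1/n\}$. Let $I$ be uniform on the integers modulo $2n$ and independent of $U$. Each of the $2n$ variables

$$D_i=f(U)1_{\{I-i\in\{1,\dots,n\}\}}-g(U/n)1_{\{I=i\}}$$

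is a copy of $\xi f(U)$. Indeed, each sign occurs with probability $1/(2n)$, and given the sign, the modulus is distributed as $g(U/n)$. Consequently

$$\sum_iD_i=nf(U)-g(U/n)\in\mathcal L .$$

This sum is at least $g(U)$ on $\{U<1/n\}$. Elsewhere both the sum and $g(U)$ are bounded. Hence $g(U)\in\mathcal K$. Then $g(U/d)\sim d\,T_d(g(U))$ belongs to $\mathcal K$, and by (12) so does $H$. □

For an irregular outcome we use functionals of Dixmier's type [9]. Singular functionals that do not respect majorization were found by Kalton and Sukochev [13]; see also [25]. The construction below places the violation at a prescribed outcome.

**LEMMA 13** *Let $Y$ be integrable and not regular, and let*

$$\mathcal M=\Big\{Z\in L^1:\ \|Z\|:=\sup_{0<t\le1}\Psi_{|Z|}(t)/\Psi(t)<\infty\Big\}$$

*be the corresponding Marcinkiewicz space. There are a coordinate $Z$ of $Y$, a singular functional $\tau$ on $\mathcal M$, and conditional expectations $X_l=\mathbf E[Z|\mathcal G_l]$ such that $X_l\to Z$ in $L^1$ and $\sup_l\tau(X_l)<\tau(Z)$.*

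**Proof.** The space $\mathcal M$ is an outcome space. It contains the coordinates of $Y$ and is closed under absolute values and conditional expectations. Since $h\ge1$, the failure of (10) means that $\liminf_{t\to0}th(t)/\Psi(t)=0$. Choose inductively $t_j>0$, with $t_1<1/4$, such that, for $s_j=2^jt_j$,

$$4^jt_jh(t_j)\le\Psi(t_j)/j,\qquad 4^{j+1}t_{j+1}<t_j,\qquad\Psi(s_{j+1})\le\Psi(t_j)/j .$$

For $t_j\le t\le4^jt_j$ and $0\le V\le H$ we then have

$$t\le\Psi(t_j)/j,\qquad 0\le\Psi_V(t)-\Psi_V(t_j)\le\Psi(t_j)/j .\tag{13}$$

In particular $\Psi(4^jt_j)\le2\Psi(t_j)$.

Fix a free ultrafilter $\omega$ on the positive integers. For $0\le V\in\mathcal M$ put

$$\tau_0(V)=\lim_{j\to\omega}\frac1{j\Psi(t_j)}\sum_{i=0}^{j-1}\Psi_V(2^it_j),\qquad
\tau_1(V)=\lim_{j\to\omega}\frac1{j\Psi(t_j)}\sum_{i=j}^{2j-1}\Psi_V(2^it_j).$$

Both sequences are bounded by $2\|V\|$. By (3),

$$0\le\Psi_V(t)+\Psi_W(t)-\Psi_{V+W}(t)\le\Psi_{V+W}(2t)-\Psi_{V+W}(t).$$

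In either sum these errors telescope to at most $2\|V+W\|\Psi(t_j)$. So $\tau_0$ and $\tau_1$ are additive and positively homogeneous, and they extend to positive law invariant linear functionals on $\mathcal M$.

By (13), both vanish at $1$, they agree at every $V$ with $0\le V\le H$, and $\tau_0(H)=1$. Also $\tau_1\ge\tau_0$ on nonnegative variables. Thus $\tau_0$ and $\tau_1-\tau_0$ are singular. Since $H\le1+\sum_k|Y^{(k)}|$, some coordinate $Z$ has $\tau_0(Z^+)>0$ or $\tau_0(Z^-)>0$. Write $Z=q(U)$, where $q$ is its quantile function.

Suppose first that $\tau_0(Z^+)>0$, so that $Z$ is unbounded above. Obtain $X_l$ by replacing $Z$ with its conditional mean on $\{U>1-1/l\}$. For large $l$, the variable $X_l^+$ is bounded and $X_l^-=Z^-$. Hence $\tau_0(X_l)=\tau_0(Z)-\tau_0(Z^+)$, and we take $\tau=\tau_0$.

Suppose now that $\tau_0(Z^-)>0$, so that $Z$ is unbounded below. Take $\tau=\tau_1-\tau_0$, which vanishes at $Z^+$ and at $Z^-$. Obtain $X_l$ by replacing $Z$ with its conditional mean on each event $\{s_{j+1}<U\le s_j\}$, $j\ge l$. For large $l$ we have $q<0$ on $(0,s_l]$, and so $X_l^+=Z^+$. The function $\Psi_{X_l^-}$ agrees with $\Psi_{Z^-}$ at the points $s_j$, $j\ge l$, and is affine between them. For $j\ge l$ it follows that

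$$\Psi_{X_l^-}(2^it_j)\ge\Psi_{Z^-}(s_j)\ge\Psi_{Z^-}(2^{i-j}t_j),\qquad j\le i<2j,$$

$$\Psi_{X_l^-}(2^it_j)\le\Psi(s_{j+1})+2^{i-j}\Psi(s_j)\le\big(1/j+2^{i-j+1}\big)\Psi(t_j),\qquad 0\le i<j .$$

The first line gives $\tau_1(X_l^-)\ge\tau_0(Z^-)$. The bounds in the second line sum to at most $3\Psi(t_j)$, so $\tau_0(X_l^-)=0$. Hence $\tau(X_l)\le-\tau_0(Z^-)<0=\tau(Z)$.

In both cases the averaging takes place on events whose total probability tends to zero, so $X_l\to Z$ in $L^1$. It remains to discard finitely many $l$. □

**THEOREM 14** *For an integrable random vector $Y$ in $\mathbf R^d$ the following conditions are equivalent.*

*(i) $Y$ is regular.*

*(ii) For every outcome space $\mathcal L$ with $Y\in\mathcal L^d$, every admissible criterion $S$ on $\mathcal L^d$, and every $X\in\mathcal L^d$ with $X\succeq_{SSD}Y$, one has $S(X)\ge S(Y)$.*

*If they hold and $S$ is strictly concave on copies, then $X\succ_{SSD}Y$ implies $S(X)>S(Y)$. If they fail and $d=1$, then (ii) is violated by the safety measure of an admissible risk measure that is strictly convex on copies and strictly expectation bounded.*

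**Proof.** Assume (i). Let $Z$ be the average of two copies of $Y$, possibly $Z=Y$, and let $X\succeq_{SSD}Z$. By (3), $1+|Z|\ll H$. By (4) and (11), the remainders in Theorem 4 for the pair $X,Z$ satisfy

$$R_n^*(t)\le\Psi_{R_n}(t)/t\le(2d+2)\Psi(t/n)/t\le(2d+2)Kn^{-1/K}h(t).$$

Lemma 12 now shows that $R_n\in\mathcal K$ and

$$p_S(R_n)\le(2d+2)Kn^{-1/K}p_S(H)\to0 .$$

By Lemma 5, $S(X)\ge S(Z)$. This proves (ii), and Lemma 6(b) gives the strict inequality.

Suppose that (i) fails. Apply Lemmas 13 and 9 on $\mathcal M$, and let $Y^{(k)}$ be the coordinate obtained. The criterion $S(X)=\mu(X^{(k)})-\varrho(X^{(k)})$ is admissible on $\mathcal M^d$. For large $l$, the vector $X=\mathbf E[Y|\mathcal G_l]\in\mathcal M^d$ dominates $Y$, while $S(X)<S(Y)$. □

Regularity is not a moment condition. Let $Y$ take each value $j!$, $j\ge1$, with a positive probability, so small that all moments are finite. At $t=\mathbf P[Y>j!]$ we have $h(t)\le1+j!$ and $\Psi(t)\ge t\,(j+1)!$. So $Y$ is not regular, although $\mathcal M\subset L^k$ for every finite $k$. Hence the restriction to lotteries in [18, Th. 5] cannot simply be deleted, even for outcome spaces contained in all these $L^k$.

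The assumption on the space in Theorem 10 cannot simply be deleted either. Take a scalar $Y\le0$ that is integrable and not regular. The second case of Lemma 13 gives a singular $\tau$ on $\mathcal M$ and a conditional expectation $X$ of $Y$ with $\tau(|X|)>0=\tau(|Y|)$. Let $\mathcal L_0\subset\mathcal M$ be the smallest outcome space containing $\xi X$ and $\xi Y$. The kernel of any singular functional on $\mathcal L_0$ is an outcome space containing these two symmetric variables, so it is all of $\mathcal L_0$. Thus $\mathcal L_0$ satisfies condition (i) of Theorem 10. In particular $\tau$ vanishes on $\mathcal L_0$, so $\varrho(Z)=\tau(|Z|)$ is an admissible risk measure there. Yet $\xi X\succeq_{SSD}\xi Y$, both means are zero, and $\varrho(\xi X)>\varrho(\xi Y)$.

## 5. Concluding remarks

On stable outcome spaces and on symmetric Banach spaces, the SSD consistency of all admissible criteria can be decided by inspecting the linear ones. When the mean is the only normalized linear criterion, consistency holds in every dimension with no continuity assumption. Strict concavity on copies is then the exact condition for strong consistency, and it makes every maximizer of the criterion SSD efficient. On an arbitrary outcome space the weak and strong inequalities remain valid whenever the dominated outcome is regular, and no larger class of distributions has this property. We have not characterized consistency on outcome spaces that are neither stable nor symmetric Banach spaces. The last example shows that linear criteria do not suffice there.

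## References

[1] Artzner, P., Delbaen, F., Eber, J.-M., Heath, D. (1999), Coherent measures of risk, *Math. Finance*, 9, 203-228.

[2] Bäuerle, N., Müller, A. (2006), Stochastic orders and risk measures: consistency and bounds, *Insurance Math. Econom.*, 38, 132-148.

[3] Bellini, F., Koch-Medina, P., Munari, C., Svindland, G. (2021), Law-invariant functionals on general spaces of random variables, *SIAM J. Financial Math.*, 12, 318-341.

[4] Bennett, C., Sharpley, R. (1988), *Interpolation of Operators*, Academic Press, Boston.

[5] Braverman, M.Sh., Mekler, A.A. (1977), The Hardy-Littlewood property for symmetric spaces, *Siberian Math. J.*, 18, 371-385.

[6] Chen, S., Gao, N., Leung, D.H., Li, L. (2021), Do law-invariant linear functionals collapse to the mean?, arXiv:2107.11239.

[7] Chen, S., Gao, N., Leung, D.H., Li, L. (2022), Automatic Fatou property of law-invariant risk measures, *Insurance Math. Econom.*, 105, 41-53; arXiv:2107.08109.

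[8] Dana, R.-A. (2005), A representation result for concave Schur concave functions, *Math. Finance*, 15, 613-634.

[9] Dixmier, J. (1966), Existence de traces non normales, *C. R. Acad. Sci. Paris*, 262, A1107-A1108.

[10] Ekeland, I., Schachermayer, W. (2011), Law invariant risk measures on $L^\infty(\mathbf R^d)$, *Stat. Risk Model.*, 28, 195-225.

[11] He, X., Liu, F., Wang, R. (2026), Diversification preferences and risk attitudes, arXiv:2601.04067.

[12] Jouini, E., Schachermayer, W., Touzi, N. (2006), Law invariant risk measures have the Fatou property, *Adv. Math. Econ.*, 9, 49-71.

[13] Kalton, N.J., Sukochev, F.A. (2008), Rearrangement-invariant functionals with applications to traces on symmetrically normed ideals, *Canad. Math. Bull.*, 51, 67-80.

[14] Kalton, N.J., Sukochev, F.A. (2008), Symmetric norms and spaces of operators, *J. Reine Angew. Math.*, 621, 81-121.

[15] Kalton, N.J., Sukochev, F.A., Zanin, D. (2010), Orbits in symmetric spaces, II, *Studia Math.*, 197, 257-274; arXiv:1003.1817.

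[16] Mekler, A.A. (2018), Conditional expectations and interpolation of linear operators on ordered ideals between $L^1(0,1)$ and $L^\infty(0,1)$, arXiv:1803.09796.

[17] Müller, A., Stoyan, D. (2002), *Comparison Methods for Stochastic Models and Risks*, Wiley, New York.

[18] Ogryczak, W., Opolska-Rutkowska, M. (2006), SSD consistent criteria and coherent risk measures, in: *System Modeling and Optimization*, IFIP vol. 199, Springer, Boston.

[19] Ogryczak, W., Ruszczyński, A. (2002), Dual stochastic dominance and related mean-risk models, *SIAM J. Optimization*, 13, 60-78.

[20] Ruszczyński, A., Shapiro, A. (2006), Optimization of convex risk functions, *Math. Oper. Res.*, 31, 433-452.

[21] Ryff, J.V. (1965), Orbits of $L^1$-functions under doubly stochastic transformations, *Trans. Amer. Math. Soc.*, 117, 92-100.

[22] Starr, R.M. (1969), Quasi-equilibria in markets with non-convex preferences, *Econometrica*, 37, 25-38.

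[23] Strassen, V. (1965), The existence of probability measures with given marginals, *Ann. Math. Statist.*, 36, 423-439.

[24] Sukochev, F., Zanin, D. (2009), Orbits in symmetric spaces, *J. Funct. Anal.*, 257, 194-218.

[25] Sukochev, F., Zanin, D. (2013), Traces on symmetrically normed operator ideals, *J. Reine Angew. Math.*, 678, 163-200; arXiv:1108.2598.
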